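# When Do Stronger Players Win More Knockout Tournaments? The Role of the Comparison Function

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that player $i$ beats player $j$ with probability $F(\mu_i-\mu_j)$, where $F$ is a symmetric distribution function. If $F$ is logistic, then a stronger player is at least as likely as a weaker one to win a randomly drawn knockout tournament, whatever the shape of the bracket. Strong stochastic transitivity alone is known not to guarantee this. We ask which comparison functions do guarantee it, for every bracket and every draw that treats the two players alike. For log-concave $F$ we prove that the guarantee holds if and only if $\lambda F(1-F)\le F'\le\lambda\min\{F,1-F\}$ for some $\lambda>0$. The two extreme cases are the logistic and Laplace distributions. Thurstone's model fails: under a uniformly random draw the weaker player can be almost twice as likely to win as the stronger one. We also show that no strongly stochastically transitive model can exceed the factor two. The guarantee reappears for very heavy tails. In particular, it holds for Student's $t$ distribution if and only if the number of degrees of freedom is at most one.

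**Keywords:** linear stochastic transitivity, knockout tournaments, Bradley-Terry-Luce model, Thurstone model, log-concavity, heavy tails

## 1. Introduction

Ratings obtained from paired comparisons are often used to forecast whole competitions. One expects that a higher rating means a better chance of winning, at least when the rules favor neither player. Here we study this expectation for knockout tournaments.

Consider $I$ players, and let $p_{ij}=1-p_{ji}$ be the probability that $i$ beats $j$. A linear stochastic transitivity (LST) model specifies

$$p_{ij}=F(\mu_i-\mu_j), \tag{1}$$

where $\mu_1,\dots,\mu_I$ are merits and $F$ is a comparison function. By this we mean a distribution function that has an even density $f$ and is strictly increasing where $0<F<1$. The logistic, normal, Laplace and uniform distributions give, respectively, the Bradley-Terry-Luce (BTL) model (Bradley and Terry, 1952), the model of Thurstone (1927), the threshold model and the locally linear model. Every LST model satisfies strong stochastic transitivity (SST), i.e., the players can be ordered so that $p_{ij}$ is nondecreasing in $i$ for every $j$, with $p_{ii}=1/2$.

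Chung and Hwang (1978) asked whether stronger players win more often when the players are assigned uniformly at random to the slots of a fixed bracket. They proved that they do under the BTL model. Israel (1981) gave a counterexample under SST. Positive results under SST were obtained by averaging over brackets (Hwang and Hsuan, 1980) and by restricting to balanced brackets (Chen and Hwang, 1988). Hwang et al. (1991) studied knockout tournaments under a diluted form of the BTL model. Adler et al. (2017) gave another proof of the BTL result for tournaments that are redrawn in every round. Hegarty et al. (2018) considered general formats that treat all players alike and never reward losing, and showed that these can be very unfair under SST.

Oliveira et al. (2018) cite the contrast between the results of Chung and Hwang and of Israel as one reason to stay within the LST framework. They then let the data choose $F$, by a method called PolyRank; see also Yamasaki (2026). This raises a question which, to our knowledge, has not been studied. Is the guarantee of Chung and Hwang a consequence of the linear structure (1), and if not, for which $F$ does it hold? We know of no earlier answer even for Thurstone's model, and of no sharp bound on the size of Israel's reversal.

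**Our Contribution.** We prove that under SST a weaker player is at most twice as likely to win as a stronger one. The constant two is approached, under a uniform draw, by Thurstone's model and by every comparison function with bounded support. The latter include every function that PolyRank can return. We then extend the theorem of Chung and Hwang to two nonparametric classes of comparison functions, and to all draws that treat the two players alike. The first class has exponential tails, and among log-concave functions it is exactly the class for which the guarantee holds. The second has tails at least as heavy as those of the Cauchy distribution. Regular tails that lie between the two classes always fail. Finally, the first class is convex on the quantile scale, so the guarantee can be imposed during estimation.

## 2. Formulation

**Brackets and Draws.** A *bracket* is a rooted binary tree with $I$ leaves, called slots. Each internal node is a match between the winners of its two subtrees, and matches are decided independently. A *draw* is a random assignment of the players to the slots. It is *blind* to a pair of players if exchanging them leaves its distribution unchanged. The *uniform draw* is blind to every pair. A draw that is uniform within seeding pots, as in Schwenk (2000), is blind to pairs from the same pot.

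We name players by their merits and write $p(w,z)=F(w-z)$. Several players may have the same merit. Under SST we name players by their positions in the order, so that in both cases $p(w,z)$ is nondecreasing in $w$. Let $W_x$ be the probability that player $x$ wins the tournament.

We call $F$ **fair** if $W_x\ge W_y$ for every finite set of players, every two players $x>y$ among them, every bracket, and every draw that is blind to this pair. We say that $F$ *fails under the uniform draw* if there is a counterexample in which the draw is uniform.

**Reduction to Ladders.** In a *ladder* an initial player meets an entrant $z_1$, the winner meets $z_2$, and so on up to $z_n$. Define

$$(K_zv)(w)=p(w,z)v(w)+p(z,w)v(z),\qquad \phi_x(w)=p(x,w).$$

We identify the ladder with the operator $K=K_{z_1}\cdots K_{z_n}$, where $n=0$ is allowed. Then $K\phi_x(w)$ is the probability that $x$ beats the winner of the ladder started by $w$.

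**Lemma 1** *Assume SST, and let $x\ge y$ and $\kappa\ge1$. If $K\phi_y(x)\le\kappa K\phi_x(y)$ for every ladder $K$, then $W_y\le\kappa W_x$ for every bracket and every draw that is blind to this pair.*

The lemma rests on the familiar device of pairing each assignment with the one in which $x$ and $y$ are exchanged. The difficulty is that $K\phi_x(w)$ need not decrease in $w$. A strong rival can help $x$ by removing an even stronger one and then losing to someone weak. All proofs are in Appendix A.

## 3. How Far the Order Can Be Reversed

**Theorem 2** *Assume SST and let $x\ge y$. For every bracket and every draw that is blind to this pair,*

$$W_y\le2W_x. \tag{2}$$

The bound depends neither on the number of players nor on the depth of the bracket. There is no such bound for the general formats of Hegarty et al. (2018), where the winning probabilities of three players, listed from strongest to weakest, can approach $(2/3,0,1/3)$.

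Let $t^*=\sup\{t:F(-t)>0\}\in(0,\infty]$.

**Theorem 3** *Suppose that*

$$\lim_{t\uparrow t^*}\frac{F(-t-s)}{F(-t)}=0\quad\text{for every }s>0. \tag{3}$$

*Then for every $\epsilon>0$ there are merits, a bracket and players $x>y$ such that $W_y>(2-\epsilon)W_x>0$ under the uniform draw.*

Condition (3) holds for the normal distribution, and it holds trivially if the support is bounded. Thus (2) is sharp, and Thurstone's model by itself is as bad as the whole SST class.

The construction uses two almost equal players $x>y$, a favorite $z$ whom each of them beats with a small probability close to $a$, and many weak players. Either of $x,y$ has a realistic chance only when drawn into a section that leads directly to the final. If $y$ is drawn there, then $x$ survives long enough to meet $z$, but not long enough to reach the final. So there are two chances to eliminate $z$, and $y$ wins with probability about $2a-a^2$. If $x$ is drawn there, then $y$ is eliminated before meeting $z$, and $x$ wins with probability about $a$. Light tails make it possible for a long run of weak opponents to separate $x$ from $y$, although a match against $z$ hardly does.

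## 4. Fair Comparison Functions

### 4.1. Exponential Tails

Our first sufficient condition is the following.

**A₁** *(Logistic-Laplace Assumption): For some $\lambda>0$ and almost every $t$,*

$$\lambda F(t)\{1-F(t)\}\le f(t)\le\lambda\min\{F(t),1-F(t)\}. \tag{4}$$

Equality on the left defines the logistic distribution, and equality on the right defines the Laplace distribution.

**Theorem 4** *If A₁ holds, then $F$ is fair.*

Write $\ell(s)=\log\{F(s)/F(-s)\}$ for the log-odds. The left inequality in (4) says that $\ell(s)-\lambda s$ is nondecreasing. It cannot be weakened on any interval.

**Theorem 5** *Suppose that $t^*=\infty$ and that $F(-t-s)/F(-t)\to e^{-\lambda s}$ as $t\to\infty$ for every $s>0$, where $0<\lambda<\infty$. If*

$$\ell(s_2)-\ell(s_1)<\lambda(s_2-s_1)\quad\text{for some }0<s_1<s_2, \tag{5}$$

*then $F$ is not fair. If in addition $\lambda s_1>\log2$, then $F$ fails under the uniform draw.*

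The four classical comparison functions are all log-concave. In that class the preceding results give a characterization.

**Theorem 6** *A log-concave comparison function is fair if and only if it satisfies A₁.*

### 4.2. Heavy Tails

Exponential tails are not necessary for fairness.

**A₂** *(Heavy Tail Assumption): On $(0,\infty)$ the function $f(t)$ is nonincreasing and the function $t^2f(t)$ is nondecreasing.*

If $\xi$ has distribution $F$, then A₂ says that both $\xi$ and $1/\xi$ are unimodal. The Cauchy distribution is an example.

**Theorem 7** *If A₂ holds, then $F$ is fair.*

Fairness is lost between the two classes.

**Theorem 8** *Suppose that $f$ is continuous and positive, that $f(t+s)/f(t)\to1$ as $t\to\infty$ uniformly for $s$ in compact sets, and that*

$$\liminf_{t\to\infty}\frac{tf(t)}{F(-t)}>1. \tag{6}$$

*Then $F$ is not fair.*

Theorem 8 covers stretched exponential tails, lognormal tails and power tails with a finite mean. Under A₂ the ratio in (6) is at most $1$, and for the Cauchy distribution it tends to $1$. Hence the constant in (6) is sharp.

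**Remark 1** A tournament that is redrawn uniformly in every round is a mixture of fixed brackets with uniform draws (Maurer, 1975; Adler et al., 2017). Theorems 2, 4 and 7 therefore apply to it as well.

## 5. Examples and a Fair Version of PolyRank

| Model | Fair | Theorem |
|---|---|---|
| BTL, threshold, hyperbolic secant | yes | 4 |
| Student's $t_\nu$ with $\nu\le1$ | yes | 7 |
| Student's $t_\nu$ with $\nu>1$ | no | 8 |
| Best-of-three series of BTL games | no, even under the uniform draw | 5 |
| Thurstone, locally linear, any PolyRank fit | no, with $\sup W_y/W_x=2$ under the uniform draw | 2, 3 |

Table 1: Fairness of some comparison functions.

Three entries of Table 1 need a short calculation. The hyperbolic secant model $F(t)=(2/\pi)\arctan e^t$ has $f=\sin(\pi F)/\pi$. It satisfies A₁ because $p(1-p)\le p-\pi^2p^3/6\le\sin(\pi p)/\pi\le p$ for $0\le p\le1/2$.

For Student's distribution, the derivative of $\log\{t^2f(t)\}$ with respect to $\log t$ is $2-(\nu+1)t^2/(\nu+t^2)$, which is positive when $\nu\le1$. The ratio in (6) tends to $\nu$.

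If each match is a best-of-three series of independent BTL games, then

$$\ell(s)=2s+\log\frac{e^s+3}{3e^s+1}.$$

Here $\lambda=2$ and the last term is strictly decreasing, so (5) holds for all $0<s_1<s_2$. Playing series makes every match more favorable to the stronger player, and yet it destroys the guarantee that holds for single games.

### 5.1. Imposing Fairness in Estimation

PolyRank models the quantile function on $[0,1/2]$ by a polynomial. This forces a bounded support, so Theorem 3 applies however well the polynomial approximates the logistic quantile. One additional term removes the problem. With the scale fixed by $\lambda=1$, condition (4) reads $1/p\le(F^{-1})'(p)\le1/\{p(1-p)\}$ for $0<p\le1/2$. Equivalently,

$$F^{-1}(p)=\log(2p)+G(p),\qquad G(1/2)=0,\qquad 0\le(1-p)G'(p)\le1. \tag{7}$$

Let $G$ be a polynomial and suppose that the initial estimates $\hat p_{ij}$ lie in $(0,1)$. The criterion $\sum w_{ij}\{F^{-1}(\hat p_{ij})-\mu_i+\mu_j\}^2$ is a convex quadratic in the merits and the coefficients of $G$. The inequalities in (7) require two polynomials to be nonnegative on $[0,1/2]$. As in Theorem 1 of Oliveira et al. (2018), this is a semidefinite program. By Theorem 4, every feasible point gives a fair model.

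As the degree grows, these quantile functions approximate that of any fair log-concave model, after scaling, uniformly on $(0,1)$. To see this, approximate $G'$ in $L^1$ by a continuous function that satisfies the inequalities in (7) strictly, and apply the Weierstrass theorem.

## 6. Summary and Discussion

Whether stronger players win more knockout tournaments depends on the shape of the comparison function. In the worst case the linear structure (1) guarantees no more than SST does, namely the factor two. Among log-concave functions, the guarantee enjoyed by the BTL model extends exactly to the class (4). Some questions remain.

**General comparison functions.** Outside the log-concave class our necessary conditions and our sufficient conditions do not coincide.

**The uniform draw.** Our positive results and Theorem 3 cover the uniform draw. Theorem 8, and Theorem 5 when $\lambda s_1\le\log2$, use a draw that fixes all but two players. We do not know whether they have analogues for the uniform draw.

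**Size.** Our counterexamples use large and very unbalanced brackets. We have not determined the smallest tournament in which Thurstone's model fails.

## Appendix A. Proof of Theorems

Several proofs proceed by induction on the length of a ladder. The inductive step replaces $K$ by $K_zK$, and we write $v^+=K_zv$. For $m\le w$ put

$$q=p(w,z)-p(m,z)=p(z,m)-p(z,w),\qquad\text{so that}\qquad 0\le q\le p(w,z)p(z,m). \tag{8}$$

For any functions $v$ and $d$,

$$\begin{aligned}
v^+(w)-v^+(m)&=p(m,z)\{v(w)-v(m)\}+q\{v(w)-v(z)\},\\
d^+(w)&=p(m,z)d(w)+\{q\,d(w)+p(z,w)d(z)\},\\
d^+(m)&=p(m,z)d(m)+p(z,m)d(z).
\end{aligned} \tag{9}$$

In a *coin toss tournament* a fair coin decides which of $x,y$ starts a given ladder. The other meets the winner of the ladder in the final. This draw is blind to the pair.

### A.1. Proof of Lemma 1

**Proof** Fix an assignment with $x$ in slot $\alpha$ and $y$ in slot $\beta$. Condition on the winners of all subtrees that hang off the union of the paths from $\alpha$ and $\beta$ to the root. Their joint distribution does not change when $x$ and $y$ are exchanged.

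The opponents on the path from $\beta$, before the two paths merge, form a ladder $K$. Let $\mathcal Z$ be the set of opponents on the path from $\alpha$, in all matches except the one where the paths merge. Then $x$ wins with probability $K\phi_x(y)\prod_{z\in\mathcal Z}p(x,z)$. After the exchange, $y$ wins with probability $K\phi_y(x)\prod_{z\in\mathcal Z}p(y,z)$, which is at most $\kappa$ times as large. Averaging and using blindness gives the claim. ■

### A.2. Proof of Theorem 2

**Proof** We show that for every ladder the function $u=K\phi_x$ satisfies

$$p(x,w)u(m)\le u(w)\qquad(w\ge x,\ m\le w), \tag{10}$$

$$u(x)\le2u(m)\qquad(m\le x). \tag{11}$$

Both are clear for $u=\phi_x$. Assume that they hold for $u$, and consider $u^+$.

We begin with (10). If $z\le w$, write $u^+(m)=p(m,z)u(m)+q\,u(z)+p(z,w)u(z)$. Applying (10) to the first two terms gives

$$p(x,w)u^+(m)\le p(w,z)u(w)+p(z,w)u(z)=u^+(w).$$

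If $z>w$, the same bound follows from $p(x,w)p(m,z)u(m)\le p(w,z)u(w)$ and $p(x,w)p(z,m)\le1/2\le p(z,w)$.

For (11), take $w=x$ in (8), so that $u^+(x)=p(m,z)u(x)+q\,u(x)+p(z,x)u(z)$. The first term is at most $2p(m,z)u(m)$. It remains to show that

$$q\,u(x)+p(z,x)u(z)\le2p(z,m)u(z).$$

If $z\le x$, this follows from $u(x)\le2u(z)$ and $q+p(z,x)=p(z,m)$. If $z>x$, then (8) and (10) give $q\,u(x)\le p(z,m)p(x,z)u(x)\le p(z,m)u(z)$, and also $p(z,x)\le p(z,m)$. This completes the induction.

Since $\phi_y\le\phi_x$, we obtain $K\phi_y(x)\le u(x)\le2u(y)=2K\phi_x(y)$. Now apply Lemma 1. ■

### A.3. Proof of Theorem 3

Consider three *contenders* $0<y<x<z$. All other players are *fillers* of merit $0$. Given positive integers $n_1,n_2$, put

$$a=p(x,z),\qquad b=p(y,z),\qquad S_t=F(t)^{n_1},\qquad T_t=F(t)^{n_2},$$

$$U_x=1-S_zT_z(1-S_yb)(1-a),\qquad U_y=1-S_zT_z(1-S_xa)(1-b).$$

**Lemma 9** *Let $M=2^k\ge2$. There are a bracket and a number $\pi_0\ge1/(16M)$ such that, under the uniform draw,*

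$$|W_t-\pi_0U_t|\le c_0\left\{M^{-2}+T_x+F(-y)\log\big(M(n_1+n_2)\big)\right\},\qquad t\in\{x,y\},$$

*where $c_0$ is an absolute constant.*

**Proof** Let $h$ be the least integer with $2^h\ge M^2(n_1+n_2)$. The bracket contains $M+1$ *groups*, each a balanced bracket with $2^h$ slots. The winner of each of the first $M$ groups starts a separate ladder with $n_1$ entrants. The $M$ winners of these ladders play a balanced bracket of $k$ rounds, whose winner starts a ladder with $n_2$ entrants. The winner of this ladder meets the winner of the last group in the final.

Each ladder entrant occupies one slot. There are $Mn_1+n_2\le2^h/M$ such slots, a fraction of at most $M^{-2}$ of the total.

Let $\mathcal G_x$ be the event that $x$ is in the last group and the other two contenders are in two different groups among the first $M$. Define $\mathcal G_y$ likewise. Both events have probability

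$$\pi_0=\frac{M(M-1)2^{3h}}{I(I-1)(I-2)}\ge\frac{M(M-1)}{(M+2)^3}\ge\frac1{16M}.$$

If $x$ wins outside $\mathcal G_x$, then one of the following occurs.

1. A contender occupies a ladder slot. This has probability at most $3M^{-2}$.
2. Player $x$ is in the last group and two contenders share a group. This has probability at most $3M^{-2}$.
3. All ladder slots hold fillers, and $x$ starts and wins the last ladder. This has probability at most $T_x$.

Now condition on $\mathcal G_x$. Outside the ladders each contender plays at most $h+k+1$ matches. Awarding the contenders all such matches against fillers changes any probability by at most $3(h+k+1)F(-y)$.

After this modification $x$ reaches the final. Player $z$ reaches it exactly when $z$ wins its first ladder, is not beaten by $y$, and wins the last ladder. This has probability $S_z(1-S_yb)T_z$. Player $y$ reaches the final with probability at most $T_y\le T_x$. In all other cases $x$ meets a filler and wins. The conditional probability that $x$ wins is therefore within $T_x$ of $U_x$. The same argument applies to $y$. ■

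**Proof of Theorem 3** Fix $s\in(0,t^*)$ and $M=2^k$, and let $x\uparrow t^*$. Put $z=x+s$, so that $a=F(-s)>0$. Define $y<x$ by $F(-y)=M^2F(-x)$, and take

$$n_1=\left\lceil\frac1{MF(-x)}\right\rceil,\qquad n_2=\left\lceil\frac{2\log M}{F(-x)}\right\rceil.$$

Then $y\to t^*$. Since $F(-x)/F(-y)$ is constant, (3) forces $x-y\to0$, and so $b\to a$. Condition (3) also gives $S_z,T_z\to1$. Moreover,

$$S_x\to e^{-1/M},\qquad S_y\to e^{-M},\qquad T_x\to M^{-2},\qquad F(-y)\log\big(M(n_1+n_2)\big)\to0.$$

By Lemma 9,

$$W_x/\pi_0=a+O(1/M)+o(1),\qquad W_y/\pi_0=2a-a^2+O(1/M)+o(1),$$

with absolute implied constants. Thus $W_y/W_x$ can be made arbitrarily close to $2-a$. Finally, $a\to0$ as $s\uparrow t^*$. ■

### A.4. Proof of Theorem 4

The following notation is also used in Section A.7. Let $F$ be strictly increasing on $\mathbb R$, and translate the merits so that $x=0>y$. For a ladder $K$ put

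$$u=K\phi_0,\qquad v=K\phi_y,\qquad d=u-v\ge0,\qquad C(z)=\frac{1-p(y,z)}{p(0,z)-p(y,z)}.$$

For the empty ladder,

$$0\le v(m)-v(w)\le1-p(y,w)=C(w)d(w)\qquad(m\le w). \tag{12}$$

**Lemma 10** *If $v(0)-v(z)\le C(z)d(z)$ for every ladder and every $z$, then $W_y\le W_x$ for every bracket and every draw that is blind to this pair.*

**Proof** With $a=p(0,z)$ and $b=p(y,z)$, direct expansion gives

$$u^+(y)-v^+(0)=b\{u(y)-v(0)\}+(a-b)\{C(z)d(z)-v(0)+v(z)\}.$$

For the empty ladder $u(y)\ge1/2\ge v(0)$. By induction $u(y)\ge v(0)$ for every ladder, and Lemma 1 applies with $\kappa=1$. ■

**Proof of Theorem 4** Rescale so that $\lambda=1$. By (4), $\log F$ is $1$-Lipschitz and $\ell(s)-s$ is nondecreasing. In particular $0<F<1$ everywhere. Put

$$\varepsilon=1-e^y,\qquad E(w)=\frac{e^w}{\varepsilon},\qquad R(w)=\frac1{\varepsilon\,p(0,w)}.$$

For $a=p(0,z)$ and $b=p(y,z)$, the Lipschitz property gives $a-b\le\varepsilon a$ and $a-b\le\varepsilon(1-b)$. The property of $\ell$ gives $b(1-a)\le e^ya(1-b)$, that is, $a-b\ge\varepsilon a(1-b)$. For $z\ge0$ it also gives $(1-b)/a\ge(1-a)/a\ge e^z$. Hence

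$$C(z)\ge E(0)\ \text{ for all }z,\qquad E(z)\le C(z)\le R(z)\ \text{ for }z\ge0. \tag{13}$$

For $z\ge w\ge0$ the same two properties give $p(w,z)\le e^wp(0,z)$ and $R(z)/R(w)\le e^{z-w}\le p(z,w)/p(w,z)$. Therefore

$$p(w,z)R(z)\le E(w),\qquad p(w,z)R(z)\le p(z,w)R(w),\qquad p(w,z)E(z)\le E(w). \tag{14}$$

We claim that for every ladder, all $w\ge0$ and all $m\le w$,

$$v(m)-v(w)\le C(w)d(w), \tag{15}$$

$$v(w)-v(m)\le R(w)d(w), \tag{16}$$

$$v(w)-v(m)\le E(w)d(m). \tag{17}$$

For the empty ladder these follow from (12). By (9), the inductive step reduces to

$$\begin{aligned}
\text{(i)}\quad&q\{v(z)-v(w)\}\le C(w)\{q\,d(w)+p(z,w)d(z)\},\\
\text{(ii)}\quad&q\{v(w)-v(z)\}\le R(w)\{q\,d(w)+p(z,w)d(z)\},\\
\text{(iii)}\quad&q\{v(w)-v(z)\}\le E(w)p(z,m)d(z).
\end{aligned}$$

If $z\le w$, these follow from (15)–(17) for the pair $z\le w$, together with $q\le p(z,m)$.

If $z>w$, we use (15)–(17) for the pair $w\le z$. By (15) and (13), $v(w)-v(z)\le R(z)d(z)$. Since $q\le p(w,z)p(z,m)$, the first two inequalities in (14) give (iii) and (ii), respectively.

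To prove (i), note that $v(z)-v(w)$ is at most $R(z)d(z)$ by (16), and at most $E(z)d(w)$ by (17). Average these bounds with weights $p(z,w)$ and $p(w,z)$. Using $q\le p(w,z)$ and (14), we get

$$q\{v(z)-v(w)\}\le p(z,w)\,qR(z)d(z)+q\,p(w,z)E(z)d(w)\le E(w)\{p(z,w)d(z)+q\,d(w)\}.$$

As $E(w)\le C(w)$, this proves (i), and hence the claim.

The hypothesis of Lemma 10 now follows from (15) when $z\ge0$. When $z<0$ it follows from (17) with $w=0$, because $E(0)\le C(z)$. ■

### A.5. Proof of Theorem 5

**Proof** We use the notation of Section A.3. Let $z\to\infty$ with $x=z-s_1$ and $y=z-s_2$, so that $a$ and $b$ are fixed. Put $\rho_i=e^{\lambda s_i}>1$. For fixed $\tau>0$ and $c\in(0,1)$, take $n_1=\lceil\tau/F(-z)\rceil$ and $n_2=\lceil\log(1/c)/F(-z)\rceil$. Then

$$S_z\to e^{-\tau},\qquad S_x\to e^{-\rho_1\tau},\qquad S_y\to e^{-\rho_2\tau},\qquad T_z\to c,\qquad T_x\to c^{\rho_1}.$$

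Consequently $\Gamma=(1-S_yb)(1-a)-(1-S_xa)(1-b)$ converges to

$$\Gamma_\infty=(1-e^{-\rho_2\tau})\,b(1-a)-(1-e^{-\rho_1\tau})\,a(1-b).$$

Condition (5) says that $a(1-b)/\{b(1-a)\}<\rho_2/\rho_1$. We may therefore fix $\tau$ so small that $\Gamma_\infty>0$.

Consider the coin toss tournament whose entrants are $n_1$ fillers, then $z$, and then $n_2$ fillers. The player who starts the ladder wins it with probability at most $T_x$. If $y$ starts it, then $z$ wins it with probability $(1-S_yb)T_z+o(1)$, and similarly if $x$ starts it. A filler wins the final with probability $o(1)$. Thus

$$2(W_y-W_x)=T_z\Gamma+O(T_x)+o(1)=c\,\Gamma_\infty+O(c^{\rho_1})+o(1).$$

Since $\rho_1>1$, this is positive for small $c$ and large $z$.

Now suppose that $\rho_1>2$. Use the bracket of Lemma 9 with $c=M^{-2/\rho_1}$. Since $U_y-U_x=S_zT_z\Gamma$, under the uniform draw

$$\liminf_{z\to\infty}(W_y-W_x)\ge\frac{e^{-\tau}\Gamma_\infty}{16}M^{-1-2/\rho_1}-4c_0M^{-2}.$$

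This is positive for large $M$. ■

### A.6. Proof of Theorem 6

**Proof** Sufficiency is Theorem 4. Conversely, let $F$ be fair and log-concave. By Theorem 3, $t^*=\infty$. The right derivative of $\log F$ increases to some $\lambda\in(0,\infty]$ as the argument tends to $-\infty$, and Theorem 3 excludes $\lambda=\infty$. Thus $f\le\lambda F$ almost everywhere, which by symmetry is the right inequality in (4).

Also $F(-t-s)/F(-t)\to e^{-\lambda s}$. By Theorem 5, the odd function $\ell(s)-\lambda s$ is nondecreasing. Differentiating gives the left inequality in (4). ■

### A.7. Proof of Theorem 7

Under A₂ the density is positive on $(0,\infty)$. For $t>0$ we have $F(t)-1/2\ge tf(t)$ and $F(-t)\ge t^2f(t)\int_t^\infty s^{-2}ds=tf(t)$. It follows that

$$tf(t)\le1/4,\qquad tF(-t)\text{ is nondecreasing on }(0,\infty). \tag{18}$$

Write $g=f/F$.

**Lemma 11** *Under A₂, for all $t,w>0$,*

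$$g(t+w)\ge\left\{\frac{F(t+w)}{F(t)}-1\right\}g(w).$$

**Proof** Put $z=t+w$, $B=F(z)-F(t)$ and $\varrho=f(w)/f(z)$. We must show that $\varrho BF(z)/F(w)\le F(t)$.

Suppose that $t\ge w$. Then $B\le z^2f(z)(1/t-1/z)\le2wf(z)$, so $\varrho B\le1/2$ by (18). By concavity of $F$ on $[0,\infty)$,

$$F(z)\le F(t)+F(w)-1/2\le2F(t)F(w).$$

The claim follows.

Suppose that $t<w$. Both A₂ and the claim are invariant under scaling, so let $w=1$. Put $D=F(z)-F(1)$. Assumption A₂ gives $\varrho\le z^2$, $D\le tzf(z)$ and $0\le B-D\le(1-t)f(t)$. Hence

$$\begin{aligned}
(\varrho-1)(B-D)+\varrho D&\le t(2+t)(1-t)f(t)+t(1+t)f(1)\\
&=2tf(t)-t^2(1+t)f(t)+t(1+t)f(1)\\
&\le2tf(t)+t(1-t^2)f(1).
\end{aligned}$$

Here $2tf(t)\le2F(t)-1$. Also $t(1-t^2)\le1/2\le1/z$, and $f(1)/z\le zf(z)\le1-F(z)$. Adding $B$ to both sides therefore yields $\varrho B+D\le F(t)$. In particular $\varrho B\le F(1)$, and so

$$\varrho B\frac{F(z)}{F(1)}=\varrho B+\frac{\varrho B}{F(1)}D\le\varrho B+D\le F(t).\qquad■$$

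**Proof of Theorem 7** Translate and rescale so that $x=0$ and $y=-1$. Then $1/C(z)=1-F(z)/F(z+1)$. Define

$$E(z)=\begin{cases}\max\{|z|,1\},&z<0,\\0,&z\ge0,\end{cases}\qquad H(z)=\begin{cases}E(z),&z<0,\\C(z),&z\ge0.\end{cases}$$

We first establish two inequalities:

$$\{p(z,m)-p(z,0)\}H(z)\le E(m)p(z,m)\qquad(m<0,\ z\in\mathbb R), \tag{19}$$

$$\{p(z,0)-p(z,w)\}H(z)\le C(w)p(z,w)\qquad(w\ge0,\ z\notin[0,w]). \tag{20}$$

For (19), put $s=|m|$ and $\gamma(s)=1-F(z)/F(z+s)$. We need $\gamma(s)H(z)\le\max\{s,1\}$. If $z\ge0$, then $\gamma$ is increasing and concave, $\gamma(0)=0$ and $H(z)=1/\gamma(1)$, which gives the bound. If $z<0$, the bound is trivial unless $|z|>\max\{s,1\}$. In that case (18) gives $\gamma(s)\le s/|z|$, as required.

Inequality (20) is trivial for $w=0$, so let $w>0$. Note that $C(w)\ge1/F(-w)$, and that $C(w)\ge1/\{2f(w)\}\ge w$ by (18). There are three cases.

*Case $z=-t$ with $t\ge1$.* By (18), $t\{F(-t)/F(-t-w)-1\}\le w\le C(w)$.

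*Case $z=-t$ with $0<t<1$.* By (18), $F(-t-w)\ge\frac12F(-\max\{t,w\})\ge F(-t)F(-w)$. Hence $F(-t)/F(-t-w)\le C(w)$, while $H(z)=1$.

*Case $z=w+t$ with $t>0$.* Put $\theta=F(z)/F(t)-1\in[0,1]$. Lemma 11 gives $g(t+s)\ge\theta g(s)$ for all $s\ge w$. By concavity of $r\mapsto1-e^{-r}$,

$$\frac1{C(z)}=1-\exp\Big(-\int_w^{w+1}g(t+s)\,ds\Big)\ge\theta\Big\{1-\exp\Big(-\int_w^{w+1}g(s)\,ds\Big)\Big\}=\frac{\theta}{C(w)}.$$

This proves (20).

We now claim that for every ladder,

$$|v(w)-v(m)|\le C(w)d(w)+E(m)d(m)\qquad(w\ge0,\ m\le w), \tag{21}$$

$$v(0)-v(m)\le E(m)d(m)\qquad(m<0). \tag{22}$$

For the empty ladder both follow from (12). Together they imply

$$v(0)-v(z)\le H(z)d(z)\quad\text{for all }z. \tag{23}$$

The inductive step for (22) follows from (9) with $w=0$, (23) and (19). By (9), the step for (21) reduces to

$$q|v(w)-v(z)|\le C(w)\,q\,d(w)+\{C(w)p(z,w)+E(m)p(z,m)\}d(z).$$

For $z\in[0,w]$ this follows directly from (21). For $z\notin[0,w]$, apply (21) to the pair $z<w$ or the pair $w<z$. In both cases

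$$|v(w)-v(z)|\le C(w)d(w)+H(z)d(z).$$

So it suffices to show that $qH(z)\le C(w)p(z,w)+E(m)p(z,m)$. For $m<0$ this is the sum of (19) and (20). For $m\ge0$ it follows from (20), since $q\le p(z,0)-p(z,w)$. The claim is proved.

Finally, (19) with $m=-1$ says that $H\le C$. Thus (23) gives the hypothesis of Lemma 10. ■

### A.8. Proof of Theorem 8

**Proof** The assumptions imply that $f$ is bounded, that $F(-t-s)/F(-t)\to1$ uniformly for $s$ in compact sets, and that $tf(t)\ge\nu F(-t)$ for some $\nu>1$ and all large $t$.

Consider a coin toss tournament with $x=0$ and a ladder $K$ with entrants $z_k$. Put $B(w)=\prod_kF(w-z_k)$. Then

$$2(W_y-W_x)=K\phi_y(0)-K\phi_0(y)+B(y)F(y)-B(0)F(-y).$$

This vanishes at $y=0$. It is positive for small negative $y$ if its derivative at $0$ is negative, that is, if

$$(K\phi_0)'(0)>Kf(0)+\tfrac12B'(0)+2f(0)B(0). \tag{24}$$

We first construct a ladder that amplifies derivatives. We then construct one for which the two sides of (24) are comparable, and join the two.

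*Step 1: amplification.* Fix $\tau>0$ and $A$ with $e^{-\tau}(1+\nu\tau)>A>1$. Given $L'>0$, take $L>L'$ and $n=\lfloor\tau/F(-L)\rfloor$. With $t=w+L$,

$$K_{-L}^nV(w)=V(-L)+F(t)^n\{V(w)-V(-L)\}.$$

If $V'\ge\sigma\ge0$ on $[-L,0]$, then the derivative of this function is at least $\sigma F(t)^n\{1+ntf(t)\}$ there. As $L\to\infty$ we have $nF(-t)\to\tau$, uniformly for $w\in[-L',0]$. So for large $L$, not depending on $V$, the derivative is at least $A\sigma$ on $[-L',0]$.

Iterating finitely many times gives a number $L$ and a ladder $K_2$, with entrants in $[-L,0]$, such that

$$V'\ge\sigma\ge0\text{ on }[-L,0]\quad\Longrightarrow\quad(K_2V)'(0)\ge150\,\sigma. \tag{25}$$

From now on $L$ and $K_2$ are fixed.

*Step 2: a favorite followed by weaker and weaker entrants.* The function $\psi(t)=f(t)/F(-t)^2$ is the derivative of $1/F(-t)$. It is unbounded because $F(-t)=O(t^{-\nu})$. Let $Z\to\infty$ along a sequence for which $\psi(Z)=\max_{[0,Z]}\psi\to\infty$. Put $N=\lfloor3/F(-Z)\rfloor$, and note that

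$$N^{-2}=o(f(Z)). \tag{26}$$

Define $t_j\in[0,Z]$ by $F(-t_j)=3/j$ for $6\le j\le N$. Let $K_0=K_{-t_6}\cdots K_{-t_N}$ and $K_1=K_ZK_0$. For $5\le j\le N$,

$$\Pi_j:=\prod_{i=j+1}^NF(t_i)\le\prod_{i=j+1}^N(1-1/i)^3=(j/N)^3.$$

Start the ladder $K_1$ from $w\in[-L,0]$. Set $J=5$ if $w$ wins it, $J=j$ if $-t_j$ wins it, and $J=\infty$ if $Z$ wins it. The event $J\le j$ requires a player of nonpositive merit to beat all entrants with index above $j$. Hence $\mathbb P(J\le j)\le(j/N)^3$, and

$$\mathbb E J^{-2}\le\int_0^1(Ns)^{-2}\,3s^2\,ds=3N^{-2}.$$

When $J<\infty$, the value of $f$ at the winner's merit is at most $9\psi(Z)/J^2$, by the choice of $Z$. Since $NF(-Z)\to3$, for large $Z$ we obtain

$$K_1f(w)\le f(Z)+27\psi(Z)N^{-2}\le5f(Z),\qquad w\in[-L,0]. \tag{27}$$

Next let $V_j=K_{-t_{j+1}}\cdots K_{-t_N}\phi_0$. By (9) and backward induction, the oscillation of $V_j$ on $(-\infty,0]$ is at most $\Pi_j$. We also have

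$$(K_zV)'(w)=F(w-z)V'(w)+f(w-z)\{V(w)-V(z)\}. \tag{28}$$

Since $F(t_j)\ge1/2$, a second backward induction gives $|V_j'|\le2\|f\|_\infty(N-j+1)\Pi_j$ on $(-\infty,0]$. Thus $V_5=K_0\phi_0$ has derivative $O(N^{-2})$ there.

Uniformly for $w\in[-L,0]$, the merit of the winner of $K_0$ started from $w$ tends to $-\infty$ in probability, because $\Pi_j\to0$ for each fixed $j$. So $V_5(w)\to1$. On the other hand, $V_5(Z)\le1-F(Z)^N\to1-e^{-3}$. Apply (28) with $z=Z$, and use (26) and $f(Z-w)/f(Z)\to1$. Since $e^3<25$, for large $Z$ we get

$$(K_1\phi_0)'(w)\ge f(Z)/25,\qquad w\in[-L,0]. \tag{29}$$

*Step 3: conclusion.* Let $K=K_2K_1$. By (25) and (29), $(K\phi_0)'(0)\ge6f(Z)$. The number $Kf(0)$ is an average of values of $K_1f$ on $[-L,0]$, so it is at most $5f(Z)$ by (27).

Finally, $B(0)\le\Pi_5=O(N^{-3})$, and $B'(0)$ is a sum of $O(N)$ terms, each at most $2\|f\|_\infty\Pi_5$. By (26), both $B(0)$ and $B'(0)$ are $o(f(Z))$. Hence (24) holds for large $Z$. ■
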